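# Cancellation and the Convergence of Multi-Step BFGS Methods on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-step BFGS methods of Ford and Moghrabi update the Hessian approximation along a linear combination of the last $m$ steps. We study them on uniformly convex $C^2$ functions with Wolfe line searches, without alternating them with single-step updates. Two standard two-step methods are shown to fail: with the usual Wolfe constants, each can converge to a nonstationary point of a uniformly convex $C^\infty$ function of two variables. Cancellation in the linear combination is the only possible cause of such a failure. If it is kept bounded, global convergence holds for every $m$ and every choice of coefficients, with or without selective scaling. If also the Hessian is Lipschitz continuous at the minimizer and unit steps are eventually taken, the convergence is Q-superlinear. Two sufficient conditions for the eventual acceptance of unit steps are given.

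**Mathematics Subject Classification.** 90C53, 65K05.

**Keywords.** Unconstrained optimization, multi-step quasi-Newton methods, BFGS method, global convergence, superlinear convergence, counterexample.

## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in\mathbb R^n,$$
where $f$ has gradient $g$ and continuous Hessian $G$. Given a positive definite matrix $B_k$ and $g_k=g(x_k)$, a quasi-Newton method sets
$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-B_k^{-1}g_k .$$
The steplength is required to satisfy the Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\sigma_0\alpha_kg_k^Tp_k, \tag{1.1}$$
$$g_{k+1}^Tp_k\ge\sigma_1g_k^Tp_k, \tag{1.2}$$
where $0<\sigma_0<\frac12$ and $\sigma_0<\sigma_1<1$. The strong Wolfe conditions replace (1.2) by $|g_{k+1}^Tp_k|\le\sigma_1|g_k^Tp_k|$.

The BFGS method updates $B_k$ with the pair $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$. Its global and superlinear convergence under convexity assumptions was proved by Powell [16]. The theory was extended by Byrd, Nocedal and Yuan [5] and Byrd and Nocedal [4], and made quantitative by Rodomanov [17] and Jin, Jiang and Mokhtari [12].

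Ford and Moghrabi [8, 9] replaced $(s_k,y_k)$ by a linear combination $(r_k,w_k)$ of the last $m$ pairs, and reported numerical gains at little extra cost. The classical theory does not carry over, for two reasons. First, uniform convexity does not bound the curvature $w_k^Tr_k/r_k^Tr_k$. Second, the trace and determinant argument controls the angle between $r_k$ and $B_kr_k$, whereas progress depends on the angle between $s_k$ and $B_ks_k$.

The closest earlier work is that of Biglari, Ebadian and Foroutan [3]. They state global and superlinear convergence theorems for a scaled two-step method which is alternated with ordinary BFGS updates, as in [10], and has an additional curvature safeguard. Other methods that use several steps have been analyzed by Gao and Goldfarb [11], whose block update needs Hessian–vector products, and by Lee and Sun [14], who treat a perturbed multisecant update locally. We know of no global convergence proof or counterexample for the multi-step methods themselves, in which the current step may never be the update direction.

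For uniformly convex $C^2$ functions we prove the following.

1. Every multi-step BFGS method converges globally if $\|r_k\|$ is at least a fixed fraction of the total length of its summands (Theorem 3.4). The coefficients are otherwise arbitrary. For instance, $r_k$ may be a step taken a bounded number of iterations earlier.
2. If in addition $G$ is Lipschitz continuous at the minimizer, the convergence is R-linear, and it is Q-superlinear when the steplengths are eventually one (Theorem 3.5). Theorem 3.6 gives two ways to secure unit steps. Example 4.2 shows that some such provision is needed.
3. Without the restriction on cancellation, global convergence is false for the usual Wolfe constants. It fails for the unit-spaced two-step method and for the fixed-point method underlying [3], with $B_0=I$, unit steps throughout, and the usual angle safeguard satisfied (Theorem 4.1).

Section 2 describes the methods and the cancellation test. The convergence theorems are proved in Sect. 3, and the counterexamples are constructed in Sect. 4. Section 5 concludes the paper.

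## 2. Scaled Multi-Step BFGS Methods and the Cancellation Test

A multi-step method interpolates the last $m+1$ iterates, and their gradients, by polynomial curves at parameter values $t_0,\dots,t_m$. Differentiating both curves at $t_m$ gives vectors of the form
$$r_k=\sum_{j=0}^{m-1}c_{kj}s_{k-j},\qquad w_k=\sum_{j=0}^{m-1}c_{kj}y_{k-j}, \tag{2.1}$$
where terms with $j>k$ are omitted. If $w_k^Tr_k>0$, the matrix
$$B_{k+1}=\lambda_k\left(B_k-\frac{B_kr_kr_k^TB_k}{r_k^TB_kr_k}\right)+\frac{w_kw_k^T}{w_k^Tr_k} \tag{2.2}$$
is positive definite and satisfies $B_{k+1}r_k=w_k$. We allow any scaling factor with
$$\min(1,1/b_k)\le\lambda_k\le1,\qquad b_k=\frac{r_k^TB_kr_k}{w_k^Tr_k}. \tag{2.3}$$
This includes the unscaled update $\lambda_k=1$ and the selective scaling $\min(1,1/b_k)$ of [3]; see also Al-Baali [1]. By the Cauchy–Schwarz inequality it also includes $\min(1,w_k^TB_k^{-1}w_k/w_k^Tr_k)$, the direct form of the inverse scaling in [3].

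For $m=2$ the pair is, up to a common factor,
$$r_k=s_k-\gamma_ks_{k-1},\quad w_k=y_k-\gamma_ky_{k-1},\qquad \gamma_k=\frac{\delta_k^2}{1+2\delta_k},\quad \delta_k=\frac{t_2-t_1}{t_1-t_0}.$$
We refer to three choices of the parameters from [8, 9].

* **(U)** The unit-spaced rule has $\delta_k=1$, so $\gamma_k=\frac13$.
* **(A)** The Euclidean accumulative rule has $\delta_k=\|s_k\|/\|s_{k-1}\|$.
* **(F)** The fixed-point rule, in the inexpensive form given in [3, (2.6)–(2.9)], has $t_2=0$, $t_1=-(s_k^TB_ks_k)^{1/2}$ and $t_0=-(t_1^2+2s_k^Ty_{k-1}+s_{k-1}^Ty_{k-1})^{1/2}$. Thus
$$\gamma_k=\frac{t_1^2}{t_0^2-t_1^2}=\frac{s_k^TB_ks_k}{(2s_k+s_{k-1})^Ty_{k-1}}. \tag{2.4}$$

The first update uses $(s_0,y_0)$. The customary safeguards [3, 10] are the bound $|\delta_k|\le22$ and the angle test
$$w_k^Tr_k>10^{-4}\|r_k\|\|w_k\|. \tag{2.5}$$

These safeguards do not measure the size of $r_k$. We therefore fix any constant $K>1$ and introduce the *cancellation test*
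$$\chi_k:=\frac{\sum_{j=0}^{m-1}|c_{kj}|\,\|s_{k-j}\|}{\|r_k\|}\le K. \tag{2.6}$$
It needs no function or gradient evaluations and no knowledge of $f$. The pair $(s_k,y_k)$ always passes it.

## 3. Convergence Analysis

We study the following algorithm. Since its coefficients are arbitrary, it accommodates any further safeguards, such as (2.5).

**Algorithm 3.1.** *Given $x_0$, a symmetric positive definite $B_0$, an integer $m\ge1$ and $K>1$, repeat for $k=0,1,\dots$ while $g_k\ne0$:*

1. *Set $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$, where $\alpha_k>0$ satisfies (1.1) and (1.2).*
2. *Choose real numbers $c_{kj}$ and form the pair (2.1).*
3. *If $w_k^Tr_k\le0$ or (2.6) fails, replace the coefficients by $(1,0,\dots,0)$ and the pair by $(s_k,y_k)$.*
4. *Compute $B_{k+1}$ by (2.2) and (2.3).*

**Assumption 3.1.** (a) *$f\in C^2(\mathbb R^n)$.*

(b) *The set $\Omega=\{x:f(x)\le f(x_0)\}$ is convex, and $\mu I\preceq G(x)\preceq MI$ on $\Omega$ for some $0<\mu\le M$.*

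Then $\Omega$ is compact and $f$ has a unique minimizer $x^*$. We suppose that the algorithm does not terminate. Norms are Euclidean, and $c,C$ denote positive constants independent of the iteration index. Write $z_k=x_k-x^*$ and $\Delta_k=f(x_k)-f(x^*)$, and let $\theta_k$ be the angle between $s_k$ and $-g_k$.

The Wolfe conditions give
$$(1-\sigma_1)|g_k^Ts_k|\le M\|s_k\|^2,\qquad \tfrac\mu2\|s_k\|^2\le(1-\sigma_0)|g_k^Ts_k|.$$
Combining these with (1.1) and $\|g_k\|^2\ge2\mu\Delta_k\ge\mu^2\|z_k\|^2$ yields the standard estimates
$$\Delta_{k+1}\le(1-c\cos^2\theta_k)\Delta_k,\qquad \sum_k\|s_k\|^2<\infty. \tag{3.1}$$

Our plan is to show that a bounded transform of $B_k$ changes very little at most iterations. Curvature learned along $r_k$ can then be transferred back to one of the steps that formed $r_k$.

For symmetric positive definite $A$ and $B$, let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $A^{-1}B$. Put $\varphi(\beta)=\ln\frac{(1+\beta)^2}{4\beta}\ge0$ and
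$$T(B,A)=(A^{-1}+B^{-1})^{-1},\qquad \Phi(B,A)=\sum_{i=1}^n\varphi(\beta_i)+n\ln\max(1,\beta_n).$$
The matrix $T$ is the parallel sum [2], and satisfies $T\preceq A$ and $T\preceq B$. The sum in $\Phi$ is twice the S-divergence [18]. We use $\Phi$ in the spirit of the potential of [4]. Its advantage is that it is Lipschitz in $A$ uniformly in $B$. A potential with the same property, $\sum_i|\ln\beta_i|$, is used by Kumada, Marumo and Takeda [13] for updates along specially chosen directions.

**Lemma 3.2.** (a) *Let $r\ne0$ and $w=Ar$, and let $B_+$ be obtained from $B$ by (2.2) and (2.3). Then*
$$\|T(B_+,A)-T(B,A)\|^2\le10\|A\|^2\big(\Phi(B,A)-\Phi(B_+,A)\big).$$

(b) *If the spectra of $A$ and $A'$ lie in $[a,a']\subset(0,\infty)$, then*
$$|\Phi(B,A')-\Phi(B,A)|+\|T(B,A')-T(B,A)\|\le C\|A'-A\|,$$
*where $C$ depends only on $n,a,a'$.*

*Proof.* (a) After a congruence by $A^{-1/2}$, a rotation and a rescaling of $r$, we may assume that $A=I$ and that $r=w$ is the first coordinate vector. Then $T(B,I)=I-(I+B)^{-1}$. Write
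$$B=\begin{pmatrix}b&u^T\\u&S+uu^T/b\end{pmatrix},\qquad B^\circ=\begin{pmatrix}1&0\\0&S\end{pmatrix},\qquad B_+=\begin{pmatrix}1&0\\0&\lambda S\end{pmatrix},$$
where $b$ is the quantity in (2.3). Set
$$N=I+S,\qquad R=N+\frac{uu^T}{b(1+b)},\qquad \tau=\frac{u^TN^{-1}u}{b(1+b)}.$$
We have $\det B=b\det S$ and $\det(I+B)=(1+b)\det R=(1+b)(1+\tau)\det N$. Hence passing from $B$ to $B^\circ$ lowers $\sum_i\varphi(\beta_i)$ by exactly
$$d=\varphi(b)+2\ln(1+\tau).$$

We claim that
$$\|(I+B)^{-1}-(I+B^\circ)^{-1}\|\le3\sqrt d. \tag{3.2}$$
Both inverses lie between $0$ and $I$, so we may assume $d\le1$. Then $\tau\le e^{d/2}-1\le d$. With $v=u/(1+b)$, the difference in (3.2) is
$$\begin{pmatrix}\frac{1-b}{2(1+b)}+v^TR^{-1}v&-v^TR^{-1}\\-R^{-1}v&R^{-1}-N^{-1}\end{pmatrix}.$$
Since $I\preceq N\preceq R\preceq(1+\tau)N$, we have $\|R^{-1}v\|^2\le v^TR^{-1}v\le\tau$ and $\|R^{-1}-N^{-1}\|\le\tau$. Also $\big(\frac{1-b}{1+b}\big)^2=1-e^{-\varphi(b)}\le d$. The norm is therefore at most $\frac12\sqrt d+\tau+\sqrt\tau$, which proves (3.2).

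To account for scaling, let $\ell=\ln(1/\lambda)$ and $\Lambda=\max(1,\|B\|)$. From $b\le\Lambda$ and (2.3) we get $\lambda\Lambda\ge1$. As $\|S\|\le\Lambda$, it follows that $\max(1,\|B_+\|)\le\lambda\Lambda$. So the last term of $\Phi$ drops by at least $n\ell$.

The function $t\mapsto\varphi(e^t)=2\ln\cosh(t/2)$ is 1-Lipschitz. Passing from $B^\circ$ to $B_+$ therefore raises $\sum_i\varphi(\beta_i)$ by at most $(n-1)\ell$, and
$$\Phi(B,I)-\Phi(B_+,I)\ge d+\ell .$$
Finally, $\|(I+\lambda S)^{-1}-(I+S)^{-1}\|\le1-\lambda\le\sqrt\ell$. Part (a) follows from $(3\sqrt d+\sqrt\ell)^2\le10(d+\ell)$.

(b) By the minimax principle, each $\ln\beta_i$ changes by at most $\|A'-A\|/a$. This bounds the change in $\Phi$. For $T$, use
$$T(B,A')-T(B,A)=T(B,A')(A^{-1}-A'^{-1})T(B,A),$$
in which both outer factors have norm at most $a'$. □

Let $\omega_k$ be the maximum of $\|G(x)-G(x')\|$ over $x,x'$ in the convex hull of $x_{k-m+1},\dots,x_{k+1}$. By (3.1) and uniform continuity, $\omega_k\to0$.

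**Lemma 3.3.** *Under Assumption 3.1 there are symmetric matrices $A_k$, defined for $k\ge k_0$ with $k_0$ large enough, whose spectra lie in $[\mu/2,2M]$ and which satisfy*
$$A_{k+1}r_k=w_k,\qquad\|A_{k+1}-G(x_{k+1})\|\le3K\omega_k. \tag{3.3}$$
*Moreover $\eta_k:=\|A_{k+1}-A_k\|\to0$, and the matrices $T_k=T(B_k,A_k)$ satisfy*
$$\Phi(B_N,A_N)+\sum_{k=k_0}^{N-1}\|T_{k+1}-T_k\|^2\le C\Big(1+\sum_{k=k_0}^{N-1}\eta_k\Big)\qquad(N>k_0). \tag{3.4}$$

*Proof.* For $0\le j<m$ we have $\|y_{k-j}-G(x_{k+1})s_{k-j}\|\le\omega_k\|s_{k-j}\|$. By (2.6), the vector $h=w_k-G(x_{k+1})r_k$ has norm at most $K\omega_k\|r_k\|$. Hence
$$A_{k+1}=G(x_{k+1})+\frac{hr_k^T+r_kh^T}{\|r_k\|^2}-\frac{h^Tr_k}{\|r_k\|^4}r_kr_k^T$$
satisfies (3.3). The spectral bounds for large $k$ and the limit $\eta_k\to0$ follow from $\omega_k\to0$.

Apply Lemma 3.2(b) to pass from $(B_k,A_k)$ to $(B_k,A_{k+1})$, and then Lemma 3.2(a) to pass to $(B_{k+1},A_{k+1})$. Since $\eta_k$ is bounded, we obtain
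$$\Phi(B_{k+1},A_{k+1})+c\|T_{k+1}-T_k\|^2\le\Phi(B_k,A_k)+C\eta_k .$$
Summation gives (3.4). □

**Theorem 3.4.** *Under Assumption 3.1, the iterates of Algorithm 3.1 converge to $x^*$, for every $B_0$, $m$ and $K$ and every choice of the coefficients.*

*Proof.* We have $A_{k+1}r_k=B_{k+1}r_k=w_k$. Thus $T_{k+1}r_k=\frac12w_k$ and $r_k^TT_{k+1}r_k\ge\frac\mu4\|r_k\|^2$. Apply the triangle inequality to (2.1) in the norm defined by $T_{k+1}$, and use (2.6). This gives an index $i=i(k)\in\{k-m+1,\dots,k\}$ with
$$s_i^TT_{k+1}s_i\ge2\kappa\|s_i\|^2,\qquad\kappa=\frac{\mu}{8K^2}.$$

The right side of (3.4) is $o(N)$. Consequently, for all $k$ outside a set of density zero,
$$\sum_{l=k-m+1}^k\|T_{l+1}-T_l\|\le\kappa .$$
For such $k$ and $i=i(k)$, the relation $T_i\preceq B_i$ gives
$$s_i^TB_is_i\ge\kappa\|s_i\|^2. \tag{3.5}$$
Let $J$ be the set of all $i\ge1$ satisfying (3.5). Each $i$ arises from at most $m$ values of $k$, so $J$ has lower density at least $1/m$. By partial summation,
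$$\sum_{i\in J,\ i<N}\frac1i\ge\frac{\ln N}{2m}-C. \tag{3.6}$$

Since $B_is_i=-\alpha_ig_i$, we have for $i\in J$
$$\cos^2\theta_i=\frac{(s_i^TB_is_i)^2}{\|s_i\|^2\|B_is_i\|^2}\ge\frac{s_i^TB_is_i}{\|s_i\|^2\|B_i\|}\ge\frac\kappa{\|B_i\|}. \tag{3.7}$$
As in [16], the trace grows at most linearly. Indeed, for $k\ge k_0$,
$$\operatorname{trace}B_{k+1}\le\operatorname{trace}B_k+\frac{\|w_k\|^2}{w_k^Tr_k}\le\operatorname{trace}B_k+2M.$$
So $\|B_i\|\le Ci$, and (3.6) and (3.7) give $\sum_i\cos^2\theta_i=\infty$. By (3.1), $\Delta_k\to0$. □

This contains the global convergence theorem of [3]. To see this, put $\Sigma_k=\|s_k\|+|\gamma_k|\|s_{k-1}\|$. Then $\|w_k\|\le M\Sigma_k$, so $\chi_k\le M\Sigma_k^2/w_k^Tr_k$. The safeguards of [3] give either $w_k^Tr_k\ge\frac\mu2\Sigma_k^2$, or a fixed positive lower bound on $w_k^Tr_k$ with $\Sigma_k$ bounded. In both cases $\chi_k$ is bounded.

For the rate of convergence, put $G_*=G(x^*)$ and suppose that
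$$\|G(x)-G_*\|\le L\|x-x^*\|\quad\text{in a neighborhood of }x^*. \tag{3.8}$$

**Theorem 3.5.** *Let Assumption 3.1 and (3.8) hold. In Algorithm 3.1 the matrices $B_k$ and $B_k^{-1}$ are bounded, $x_k\to x^*$ R-linearly, and*
$$B_{k+1}-B_k\to0,\qquad\frac{\|(B_k-G_*)r_k\|}{\|r_k\|}\to0. \tag{3.9}$$
*If $\alpha_k=1$ for all large $k$, the convergence is Q-superlinear.*

*Proof.* A linear change of variables preserves the algorithm and the assertions, apart from the values of $K$ and the other constants. We may therefore take $G_*=I$. By Theorem 3.4 and (3.3), $w_k=r_k+o(\|r_k\|)$.

The first term of (2.2) lies between $0$ and $B_k$ and annihilates $r_k$. The second is $r_kr_k^T/\|r_k\|^2+o(1)$. Hence
$$\|B_{k+1}\|\le\max(1,\|B_k\|)+o(1),$$
and so $\|B_k\|=o(k)$. By (3.7), $i\cos^2\theta_i\to\infty$ along $J$. Now (3.1) and (3.6) show that $\Delta_N$ decays faster than every power of $N$. In particular $\sum_k\|z_k\|<\infty$.

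By (3.8) and (3.3), it follows that $\sum_k\omega_k<\infty$ and $\sum_k\eta_k<\infty$. Thus the left side of (3.4) is bounded. The bound on $\Phi$ shows that $B_k$ and $B_k^{-1}$ are bounded. Then $\cos\theta_k\ge c$, and (3.1) gives R-linear convergence. Also $T_{k+1}-T_k\to0$. Since $B_k^{-1}=T_k^{-1}-A_k^{-1}$ and $T_k^{-1}$ is bounded, the first limit in (3.9) follows. The second follows from the first and $B_{k+1}r_k=w_k$.

Now let $\alpha_k=1$ for large $k$, and put $E_k=I-B_k^{-1}$. Then
$$z_{k+1}=E_kz_k+o(\|z_k\|).$$
Suppose that $\|z_{k+1}\|\ge c\|z_k\|$ along a subsequence. Refine it so that $E_k\to E$ and $z_k/\|z_k\|\to v$. Then $Ev\ne0$, the matrix $E$ is symmetric, and $E-I$ is invertible. By (3.9), $E_{k+j}\to E$ along this subsequence for each fixed $j$. Therefore
$$\frac{z_{k+j}}{\|z_k\|}\to E^jv,\qquad\frac{s_{k+j}}{\|z_k\|}\to(E-I)E^jv .$$
For $j\ge1$ the last limit lies in the range of $E$, and it is nonzero because $E$ is symmetric and $Ev\ne0$.

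Let $P$ be the orthogonal projector onto $\ker E$. We have shown that $\|Ps_{k+j}\|/\|s_{k+j}\|\to0$ for $j=1,\dots,m$. These are the steps that form $r_{k+m}$, so (2.6) gives $\|Pr_{k+m}\|/\|r_{k+m}\|\to0$. On the other hand, (3.9) gives $\|Er_{k+m}\|/\|r_{k+m}\|\to0$. This is impossible, since $E+P$ is invertible. □

We say that the line search *prefers the unit step* if it takes $\alpha_k=1$ whenever this value satisfies the strong Wolfe conditions.

**Theorem 3.6.** *Let Assumption 3.1 and (3.8) hold, and let the line search in Algorithm 3.1 prefer the unit step. Suppose that one of the following holds:*

(i) *the pair $(s_k,y_k)$ is used whenever $\alpha_k\ne1$;*

(ii) *$c_{k0}=1$ for all $k$, and $\limsup_k\rho_k<1$, where $\rho_k=\sum_{j\ge1}|c_{kj}|\,\|s_{k-j}\|/\|s_k\|$.*

*Then $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

*Proof.* Consider the Dennis–Moré quotient [7]
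$$q_k=\frac{\|(B_k-G_*)s_k\|}{\|s_k\|}.$$
By Theorem 3.5, $q_k$ is bounded and $p_k\to0$. Along any subsequence on which $q_k\to0$, we have $g_k^Tp_k=-(1+o(1))p_k^TG_*p_k$. Taylor's theorem then gives
$$f(x_k+p_k)-f(x_k)=(\tfrac12+o(1))g_k^Tp_k,\qquad g(x_k+p_k)^Tp_k=o(|g_k^Tp_k|).$$
So $\alpha_k=1$ eventually on that subsequence.

In case (i), if $\alpha_k\ne1$ infinitely often, then (3.9) gives $q_k\to0$ along those indices, a contradiction. In case (ii), write $s_k=r_k-\sum_{j\ge1}c_{kj}s_{k-j}$ and apply both parts of (3.9):
$$q_k\le\rho_k\max_{1\le j\le m}q_{k-j}+o(1).$$
Taking upper limits shows that $q_k\to0$. Theorem 3.5 completes the proof. □

**Corollary 3.7.** *Let Assumption 3.1 and (3.8) hold, and let the Wolfe line search prefer the unit step.*

(a) *The two-step method (A), with $(s_k,y_k)$ substituted when (2.5) fails, converges globally and Q-superlinearly. No cancellation test is needed.*

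(b) *Use rule (U) or (F) in Algorithm 3.1, substituting $(s_k,y_k)$ when $\alpha_k\ne1$ or the rule is undefined. The method converges globally and Q-superlinearly, and all but finitely many of its updates are two-step updates.*

*Proof.* Rule (A) has $\rho_k=\delta_k/(1+2\delta_k)<\frac12$, and hence $\chi_k\le3$. So Theorem 3.6(ii) applies with $K=3$.

In (b), Theorem 3.6(i) gives superlinear convergence, so $\|s_k\|/\|s_{k-1}\|\to0$. For (U), the term in $s_{k-1}$ dominates the proposed $r_k$. Rule (F) is eventually defined, with $0<\gamma_k=O(\|s_k\|^2/\|s_{k-1}\|^2)$, so there the term $s_k$ dominates. In both cases the proposed pair has $\chi_k\to1$. The estimate in the proof of Lemma 3.3 then gives $w_k^Tr_k>0$ for large $k$. Thus the pair is eventually never replaced. □

## 4. Counterexamples

We now remove the cancellation test. The construction prescribes the iterates and then interpolates an objective function. This approach was used by Dai [6] for BFGS on nonconvex functions, and by Liu et al. [15] for DFP on uniformly convex functions.

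The mechanism here is specific to multi-step methods. If the iterates approach the minimizer along a line at a suitable rate, then $s_k-\gamma_ks_{k-1}$ and $y_k-\gamma_ky_{k-1}$ both vanish. An arbitrarily small perturbation then determines the update, and can keep the iterates near that line.

**Theorem 4.1.** *Let $\sigma_0\le\frac14$ and $\sigma_1>\frac56$, as for the usual values $10^{-4}$ and $0.9$. For each of the rules (U) and (F) there are a point $x_0$ and a function $f\in C^\infty(\mathbb R^2)$, with $G\succeq\mu I$ on $\mathbb R^2$ for some $\mu>0$, having the following properties. Start from $B_0=I$, take $\alpha_k=\lambda_k=1$, and use $(s_0,y_0)$ in the first update and the two-step pair in every later update. Then:*

(a) *every step satisfies the strong Wolfe conditions;*

(b) *$w_k^Tr_k>\frac1{20}\|r_k\|\|w_k\|$ for $k\ge0$, and $\frac12<\delta_k<5$ for $k\ge1$;*

(c) *$x_k$ converges to a point at which $g\ne0$.*

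*Proof.* We first construct data $D_k=(x_k,g_k)$ and matrices $B_k$ that obey the iteration. The function is constructed afterwards, and $B_0$ is normalized last. Let $e_1,e_2$ be the coordinate vectors.

*Step 1: reference data.* Define a decreasing sequence $\xi_k\to0$ and a constant $\nu$ by
$$\begin{aligned}\text{(U):}&\quad\xi_1=\tfrac32,\quad\xi_{k+1}=\tfrac13\xi_k,&&\nu=\tfrac4{11};\\ \text{(F):}&\quad\xi_1=6,\quad\xi_2=5,\quad\xi_{k+1}=\tfrac12\xi_{k-1},&&\nu=\tfrac95 .\end{aligned}$$
For $k\ge1$ let $\bar x_k=(\xi_k,0)$, $\bar g_k=(\xi_k,1)$ and $\zeta_k=\xi_{k+1}-\xi_k$. Bars always denote reference values.

For data near these and $k\ge2$, define
$$v_k=g_k+\nu(e_1^Ts_k)e_1,\qquad B_k=\nu e_1e_1^T+\frac{v_kv_k^T}{-v_k^Ts_k}. \tag{4.1}$$
Since $\nu<\xi_k/|\zeta_k|$, we have $-\bar v_k^T\bar s_k>0$. Also $e_2^T\bar v_k=1$. So $B_k$ is positive definite near the reference data, and (4.1) gives $B_ks_k=-g_k$.

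If $r$ is a nonzero multiple of $e_2$, then $B_k-B_krr^TB_k/r^TB_kr=\nu e_1e_1^T$ for every $k\ge2$. Hence the BFGS update of $B_k$ with
$$r_k=\varepsilon_ke_2,\qquad w_k=B_{k+1}r_k \tag{4.2}$$
equals $B_{k+1}$, for any $\varepsilon_k>0$.

*Step 2: making the rule produce (4.2).* Given $D_k$, $D_{k+1}$ and a desired pair $(r,w)$, put $S=s_k-r$ and $Y=y_k-w$, and define
$$D_{k-1}=\Big(x_k-\frac S\gamma,\ g_k-\frac Y\gamma\Big),\qquad\gamma=\begin{cases}1/3&\text{for (U)},\\[2pt]\dfrac{S^TY}{-g_k^Ts_k-2s_k^TY}&\text{for (F)}.\end{cases} \tag{4.3}$$
If $B_ks_k=-g_k$ and $\gamma>0$, the rule returns $\gamma_k=\gamma$, and hence the pair $(r,w)$. For (F), this follows from (2.4) and
$$(2s_k+S/\gamma)^TY/\gamma=-g_k^Ts_k/\gamma .$$

For $k\ge2$, inserting (4.2) in (4.3) gives a relation
$$D_{k-1}=\Psi(D_k,D_{k+1},D_{k+2},\varepsilon_k). \tag{4.4}$$
The map $\Psi$ is continuous near $(\bar D_k,\bar D_{k+1},\bar D_{k+2},0)$. At that point $\gamma=\zeta_k/\zeta_{k-1}$, where for (F) we use $2\zeta_k+\zeta_{k-1}=-\xi_k$. So its value there is $\bar D_{k-1}$.

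We claim that, for any positive tolerances $\tau_k$, the relations (4.4) have a solution with all $\varepsilon_k>0$ and $\|D_k-\bar D_k\|\le\tau_k$ for all $k\ge1$. Shrink the tolerances so that, for each $k$, the map $\Psi$ is continuous on the corresponding three closed balls when $\varepsilon_k$ is small.

Given $\varepsilon_2,\dots,\varepsilon_N$, define $D^N_k=\bar D_k$ for $k\ge N$, and obtain the earlier terms by applying (4.4) for $k=N,\dots,2$. Thus $D^1=\bar D$, and $\varepsilon_N=0$ would give $D^N=D^{N-1}$. Only finitely many terms depend on $\varepsilon_N$. By continuity we can therefore choose $\varepsilon_N>0$ inductively, so small that
$$\|D_k^N-D_k^{N-1}\|\le2^{-N}\tau_k\quad\text{for all }k .$$
The termwise limit of $D^N$ proves the claim.

*Step 3: the first two updates.* For an unknown vector $r$, set $w=B_2r$, $u=w-g_2$ and
$$B_1=B_2-\frac{ww^T}{w^Tr}+\frac{uu^T}{u^Tr}.$$
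If $u^Tr>0$, then $B_1$ is positive definite, $B_1r=u$, and the BFGS update of $B_1$ with $(r,w)$ is $B_2$.

We need $B_1s_1=-g_1$. When $r$ and $s_1$ are independent, this is equivalent to
$$F_1(r):=r^T(B_1s_1+g_1)=0,\qquad F_2(r):=s_1^T(B_1s_1+g_1)=0 .$$
With $p=w^Ts_1/w^Tr$ and $q=u^Ts_1/u^Tr$, differentiation gives
$$\nabla F_1=B_2s_1+g_1,\qquad\nabla F_2=2(q-p)B_2s_1+2p^2w-q^2(w+u).$$
The table lists a solution at the reference data. Its last rows come from (4.3) with $k=1$.

| | (U) | (F) |
|---|---|---|
| $\bar B_2$ | $\begin{pmatrix}3/2&3\\3&198/25\end{pmatrix}$ | $\begin{pmatrix}5/2&1/2\\1/2&5/14\end{pmatrix}$ |
| $\bar r$ | $(-3/10,\ 1/4)$ | $(-2,\ 4)$ |
| $\bar w$ | $(3/10,\ 27/25)$ | $(-3,\ 3/7)$ |
| $\bar w^T\bar r,\ \bar u^T\bar r$ | $9/50,\ 2/25$ | $54/7,\ 96/7$ |
| $\bar B_1$ | $\begin{pmatrix}3/2&1\\1&38/25\end{pmatrix}$ | $\begin{pmatrix}6&1\\1&5/14\end{pmatrix}$ |
| $\nabla F_1$ | $(0,\ -2)$ | $(7/2,\ 1/2)$ |
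| $\nabla F_2$ | $(-275/24,\ -105/4)$ | $(805/432,\ -7/432)$ |
| $\bar\gamma_1$ | $1/3$ | $13/35$ |
| $\bar x_0$ | $(18/5,\ 3/4)$ | $(43/13,\ 140/13)$ |
| $\bar g_0$ | $(27/5,\ 106/25)$ | $(8/13,\ 28/13)$ |
| $\bar g_0^T\bar s_0,\ \bar g_1^T\bar s_0$ | $-363/25,\ -39/10$ | $-280/13,\ 70/13$ |

In both columns $\nabla F_1$ and $\nabla F_2$ are independent. The implicit function theorem gives a solution $r$ that depends continuously on $D_1,D_2,D_3$ near their reference values.

Define $D_0$ by (4.3), so that $(r_1,w_1)=(r,w)$. Since $B_1S=-g_1-u=Y$, we have $B_1s_0=y_0$. Now put
$$B_0=B_1-\frac{y_0y_0^T}{y_0^Ts_0}+\frac{g_0g_0^T}{-g_0^Ts_0}.$$
This matrix is positive definite, it satisfies $B_0s_0=-g_0$, and its BFGS update with $(s_0,y_0)$ is $B_1$. The data therefore obey the iteration for all $k\ge0$.

*Step 4: the objective function.* Let $f_0=8$ for (U) and $f_0=24$ for (F). For $x=(a,b)$ set
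$$P(x)=\tfrac12a^2+b+\mu b^2,\qquad Q(x)=f_0+\bar g_0^T(x-\bar x_0)+\mu\|x-\bar x_0\|^2 .$$
When $\mu=0$, we have $Q(\bar x_0)>P(\bar x_0)$, and the minimum of $P-Q$ on the axis $b=0$ is
$$\bar g_0^T\bar x_0-\tfrac12(e_1^T\bar g_0)^2-f_0 .$$
This equals $1/25$ for (U) and $176/169$ for (F). Fix $\mu\in(0,\frac12)$ so small that $Q>P$ at $\bar x_0$ and $P>Q$ on $[0,\xi_1]\times\{0\}$.

Let $\psi$ be a smooth convex function equal to $|t|$ outside a sufficiently small interval about zero, and put $\bar f=\frac12(P+Q+\psi(P-Q))$. Then $\bar f=Q$ near $\bar x_0$ and $\bar f=P$ near the segment, so $\nabla\bar f(\bar x_k)=\bar g_k$ for all $k\ge0$. Since $|\psi'|\le1$ and $\psi''\ge0$, we have $\nabla^2\bar f\succeq2\mu I$.

Choose radii $R_k>0$ such that the balls of radius $2R_k$ about the points $\bar x_k$ are disjoint. Let $\phi$ be smooth, supported in the unit ball, and equal to one near zero. Define
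$$f(x)=\bar f(x)+\sum_{k\ge0}\phi\Big(\frac{x-x_k}{R_k}\Big)\big(g_k-\nabla\bar f(x_k)\big)^T(x-x_k).$$
Take the tolerances so small that $\|x_k-\bar x_k\|<R_k$ and that all derivatives of the $k$th term up to order $k+2$ have norm less than $2^{-k-1}\mu$. Then $f\in C^\infty$, $\nabla^2f\succeq\mu I$, $f(x_k)=\bar f(x_k)$ and $\nabla f(x_k)=g_k$.

*Step 5: verification.* The following strict inequalities hold at the reference data.

* For $k\ge1$, the slope ratio $\bar g_{k+1}^T\bar s_k/\bar g_k^T\bar s_k=\xi_{k+1}/\xi_k$ lies in $\{\frac13,\frac35,\frac56\}$, so it is below $\sigma_1$. The decrease of $\bar f$ exceeds $\frac12|\bar g_k^T\bar s_k|$.
* For $k=0$, the slope ratio has modulus below $\frac13$. The decrease $f_0-\frac12\xi_1^2$ exceeds $\frac14|\bar g_0^T\bar s_0|$.
* We have $\frac14\le\bar\gamma_k\le2$, so $\bar\delta_k=\bar\gamma_k+(\bar\gamma_k^2+\bar\gamma_k)^{1/2}$ lies in $(\frac12,5)$.
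* The cosine of the angle between $r_k$ and $w_k$ exceeds $0.3$. For $k=0,1$ this follows from the table. For $k\ge2$ the angle is that between $e_2$ and $v_{k+1}$, whatever $\varepsilon_k>0$ is, and $0<e_1^T\bar v_{k+1}<3$.
* In both cases $\operatorname{trace}\bar B_0<5.5$ and $\det\bar B_0>0.9$. So $\bar B_0$ has condition number below $36$.

Each inequality involves finitely many of the $D_k$, and each $D_k$ occurs in finitely many inequalities. All of them therefore persist for suitable tolerances $\tau_k\to0$. Then $x_k\to0$ and $g_k\to e_2$.

Finally, change variables to $B_0^{1/2}x$. The update, the rules (U) and (F), and the Wolfe conditions are invariant. The initial matrix becomes $I$, uniform convexity is preserved, and the cosines decrease by a factor of less than $6$. This proves (a)–(c). □

The next example shows that the cancellation test alone does not give superlinear convergence. It also shows that the strict inequality in Theorem 3.6(ii) cannot be relaxed to $\limsup_k\rho_k\le1$.

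**Example 4.2.** Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, with $\sigma_1=0.9$, $K=3$ and $\lambda_k=1$. Take $x_0=(38,2)$ and $B_0=19e_1e_1^T+\frac12x_0x_0^T$. The unit step is accepted, and gives $s_0=-e_2$ and $B_1=\operatorname{diag}(19,1)$.

Use $r_1=s_0$ and $r_k=s_k-0.9s_{k-1}$ for $k\ge2$, and take $\alpha_k=1.9$ for $k\ge1$. By induction, every $r_k$ is a nonzero multiple of $e_2$, and
$$B_k=B_1,\qquad x_k=0.9^{\,k-1}\big(38,(-1)^{k-1}\big)\qquad(k\ge1).$$
For $k\ge1$, a steplength $\alpha$ has slope ratio $1-5\alpha/77$. Thus $\alpha=1$ violates (1.2), while $\alpha=1.9$ satisfies the strong Wolfe conditions. The line search therefore prefers the unit step, but the convergence is only linear. Here $\chi_k=\sqrt5$ and $\rho_k=1$ for $k\ge2$.

## 5. Conclusion

On a uniformly convex $C^2$ function with Wolfe steps, a multi-step BFGS method with positive curvature pairs can fail to converge only through unbounded cancellation in its update vectors. Such failure does occur for the unit-spaced rule and for the inexpensive fixed-point rule, and the customary safeguards do not detect it. The test (2.6) prevents it for every memory length and every choice of coefficients, so alternation with single-step updates is unnecessary.

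If the Hessian is Lipschitz continuous at the minimizer and the unit step is preferred, using a single-step update after each non-unit step also gives Q-superlinear convergence. For rules (U) and (F) these precautions act only finitely often, and rule (A) needs neither of them.

The counterexamples concern specially constructed functions in exact arithmetic, and do not indicate how often cancellation matters in computation. We have not determined whether Theorem 3.4 extends to merely convex functions.

## References

[1] Al-Baali, M.: Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. Comput. Optim. Appl. **9**, 191–203 (1998)

[2] Anderson, W.N., Duffin, R.J.: Series and parallel addition of matrices. J. Math. Anal. Appl. **26**, 576–594 (1969)

[3] Biglari, F., Ebadian, A., Foroutan, M.: Global convergence property of scaled two-step BFGS method. Mediterr. J. Math. **15**, 11 (2018)

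[4] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)

[5] Byrd, R.H., Nocedal, J., Yuan, Y.: Global convergence of a class of quasi-Newton methods on convex problems. SIAM J. Numer. Anal. **24**, 1171–1190 (1987)

[6] Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)

[7] Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comput. **28**, 549–560 (1974)

[8] Ford, J.A., Moghrabi, I.A.: Alternative parameter choices for multi-step quasi-Newton methods. Optim. Methods Softw. **2**, 357–370 (1993)

[9] Ford, J.A., Moghrabi, I.A.: Multi-step quasi-Newton methods for optimization. J. Comput. Appl. Math. **50**, 305–323 (1994)

[10] Ford, J.A., Moghrabi, I.A.: Alternating multi-step quasi-Newton methods for unconstrained optimization. J. Comput. Appl. Math. **82**, 105–116 (1997)

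[11] Gao, W., Goldfarb, D.: Block BFGS methods. SIAM J. Optim. **28**, 1205–1231 (2018)

[12] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. arXiv:2404.16731

[13] Kumada, J., Marumo, N., Takeda, A.: Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875

[14] Lee, M., Sun, Y.: Advancing multi-secant quasi-Newton methods for general convex functions. arXiv:2504.07330

[15] Liu, B., Wang, Z., Wen, Z., Zhang, L., Yuan, Y.: On the nonconvergence of the DFP method. arXiv:2608.21708

[16] Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Cottle, R.W., Lemke, C.E. (eds.) Nonlinear Programming, SIAM–AMS Proceedings, vol. 9, pp. 53–72 (1976)

[17] Rodomanov, A.: Global complexity analysis of BFGS. arXiv:2404.15051

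[18] Sra, S.: Positive definite matrices and the S-divergence. Proc. Am. Math. Soc. **144**, 2787–2797 (2016)
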